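# Implicit regularization and perpetual motion under non-uniform user sampling in federated learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling probabilities in federated learning (FL) are usually chosen to minimize the variance of an unbiased update, so they appear to affect only the speed of training. We ask whether they also decide where training ends when the loss has many minimizers, and whether it ends at all. We consider FedAvg with heterogeneous activation probabilities, noise levels and numbers of local steps. Its motion along the minimizers splits into gradient descent on an explicit regularizer, built from the variance that optimal sampling minimizes, and a circulation. We then prove a dichotomy. Either a sampling rule satisfies a matrix symmetry condition and has no circulation on any model, or some model keeps FedAvg moving forever. In the second case, given enough model outputs, every smooth flow on a torus occurs. Under label noise, the safe fixed probabilities are exactly those proportional to user weight times noise variance over local work. The known square-root rule is generally not of this form, and optimal online sampling is unsafe even for identical users. For two-layer quadratic networks and almost all data, FedAvg with steps of order $1/\sqrt t$ settles on a minimizer if and only if its fixed probabilities are the safe ones.**

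***Index Terms*—Federated learning, User sampling, Implicit regularization, Overparameterized models, Non-convergence.**

## I. Introduction

Large models make uploads expensive in federated learning (FL), so the server often hears from only a few users per epoch. Armacki et al. [1] analyze a version of FedAvg in which user $i$ takes $K_i$ local steps, has gradient noise variance $\sigma_i^2$, and is heard with probability $q_i$. Each increment is divided by $q_iK_i$ to preserve the objective. Optimizing their bound gives $q_i\propto\sqrt{c_i}$ up to link constraints, where $c_i=\|\nabla f_i(w^*)\|^2+\sigma_i^2/K_i$. The online rule of [2] uses the current update norms in the same way.

The analysis in [1] is convex, while its application is a large neural network. Such a model can have a continuum of minimizers that make different predictions on new inputs. In this paper, we ask which minimizers a sampling rule prefers, and for which rules a preference exists.

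The motion of stochastic gradient descent (SGD) along minimizers has been studied without user heterogeneity. Label noise of constant variance decreases the trace of the Hessian [3], [4]. Li, Wang and Arora [5] use the method of Katzenberger [6] to obtain a finite-horizon limit for general noise, and [7] extends it to local SGD with identical workers. Following an experiment in [4], reference [5] also constructs a parameter-dependent noise covariance that drives SGD around a cycle. Stationary currents in SGD are discussed in [8], and rotation driven by two unequal temperatures is known in physics as the Brownian gyrator [9]. To our knowledge, these works do not characterize when a regularizer exists, or what can happen when it does not.

We make three contributions. First, we derive the equation of motion for fixed and online sampling, with an almost sure version on an infinite horizon. The reduction to the set of minimizers follows [5], [6]. The new step is an exact splitting of the drift into a gradient and a sum of Lie brackets. Second, in our main result, we give a necessary and sufficient condition for a rule to have a regularizer on every model, and show that arbitrary dynamics occur when it fails. Third, we show that in a standard network family non-convergence holds for almost every dataset.

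## II. Problem setup

### A. Federated learning model

There are $N\ge2$ users with weights $p_i>0$ summing to one, and the objective is

$$f(w)=\sum_{i=1}^Np_if_i(w),\qquad w\in\mathbb R^d.\tag{1}$$

In epoch $t$, user $i$ starts from $w^i_{t,0}=w_t$ and computes

$$w^i_{t,j+1}=w^i_{t,j}-\alpha_tg^i_{t,j},\qquad j=0,\dots,K_i-1,\tag{2}$$

where $g^i_{t,j}$ is a stochastic gradient of $f_i$ at $w^i_{t,j}$. With $g^i_t=K_i^{-1}\sum_jg^i_{t,j}$ and $X^i_t\sim\mathrm{Bernoulli}(q_i)$, the server sets

$$w_{t+1}=w_t-\alpha_t\sum_{i=1}^Np_i\frac{X^i_t}{q_i}g^i_t.\tag{3}$$

A *fixed rule* uses constants $q_i\in(0,1]$. The *online rule* solves, in every epoch,

$$\min_q\ \sum_i\frac{r_i^2}{q_i}\qquad\text{s.t.}\quad 0\le q_i\le k_i,\quad\sum_iq_i\le S,\tag{4}$$

with $r_i=p_i\|g_t^i\|$. Here $S>0$ is the budget and $k_i\in(0,1]$ is the link quality. Under this rule, a user with a zero update stays silent and is omitted from the sums. The optimal offline rule of [1] is the fixed rule that solves (4) with $r_i^2=p_i^2c_i$.

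### B. Models with many minimizers

The losses depend on the parameters through a *model* $h:\mathbb R^d\to\mathbb R^n$, for instance the vector of predictions on all training inputs. Let $J$ be its Jacobian and $G=JJ^\top$ its Gram matrix. Smooth means $C^\infty$.

**Assumption 1.** *We have $f_i(w)=\mathbb E\,\ell_i(h(w),\xi)$. Each $\ell_i(\cdot,\xi)$ is smooth, with derivatives of every order bounded on compact sets uniformly in $\xi$. The function $\ell=\sum_ip_i\mathbb E\,\ell_i(\cdot,\xi)$ has a minimizer $y^*$ with $\Lambda=\nabla^2\ell(y^*)\succ0$.*

**Assumption 2.** *The model $h$ is smooth, and $\Gamma$ is a nonempty, compact, relatively open subset of $h^{-1}(y^*)$ on which $G\succ0$.*

**Assumption 3.** *Each $g^i_{t,j}$ is the gradient of $\ell_i(h(\cdot),\xi)$ for a fresh independent sample $\xi$ of user $i$. Given the past and the current updates, the $X_t^i$ are independent.*

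Thus $\Gamma$ is a compact manifold of minimizers. We write $P(w)$ for the orthogonal projection onto its tangent space.

**Example 1** (label noise). The outputs are split into nonempty blocks $I_1,\dots,I_N$, and $\ell_i(y,\xi)=\frac12\sum_{a\in I_i}(y_a-y_a^*-\xi_a)^2$. The noise of user $i$ is bounded and centered, with covariance $s_i^2I\succ0$. For a fixed rule, we define the *temperature* of user $i$ by

$$\theta_i=\frac{p_is_i^2}{q_iK_i}.\tag{5}$$

## III. Motion along the minimizers and conservative sampling

### A. Equation of motion

Let $z_i$ be the average of $K_i$ independent copies of $\nabla\ell_i(y^*,\xi)$, independently across users, and let $\zeta_i=\mathbb Ez_i$. Note that $\sum_ip_i\zeta_i=0$. The covariance of the update, in output coordinates, is

$$\Theta(G)=\sum_ip_i^2\Big(\mathbb E\Big[\frac{z_iz_i^\top}{q_i}\Big]-\zeta_i\zeta_i^\top\Big).\tag{6}$$

For the online rule, $q$ here solves (4) with $r_i^2=p_i^2z_i^\top Gz_i$. For a fixed rule, $\Theta$ does not depend on $G$.

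The eigenvalues of $\Lambda G$ are positive, so the equation

$$\Lambda G\,\Omega+\Omega\,G\Lambda=\Lambda G\,\Theta-\Theta\,G\Lambda\tag{7}$$

has a unique solution $\Omega$, which is skew-symmetric. We define the *regularizer* $V$, the *circulation* $\gamma$ and the *drift* $F$ by

$$
\begin{aligned}
V&=\operatorname{tr}\big(\Theta(G)G\big)-\sum_ip_i(K_i-1)\|\nabla f_i\|^2,\\
\gamma&=\tfrac12\sum_{a<b}\Omega_{ab}\,P\big(\nabla^2h_b\nabla h_a-\nabla^2h_a\nabla h_b\big),\\
F&=-\tfrac14P\nabla V+\gamma .
\end{aligned}\tag{8}
$$

For $w$ near $\Gamma$, let $\Phi(w)\in\Gamma$ be the limit of the gradient flow of $f$ started at $w$. Put $\bar w_t=\Phi(w_t)$, and let $\mathcal E$ be the event that $\operatorname{dist}(w_t,\Gamma)\to0$. The next two statements are proved in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, for a fixed rule or the online rule, $F$ is a Lipschitz vector field on $\Gamma$ and the following hold.*

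1) *Fix $T>0$ and $w_0\in\Gamma$, and run $R$ epochs with $\alpha_t=\sqrt{T/R}$. Let $\bar w(\cdot)$ solve $\dot{\bar w}=F(\bar w)$, $\bar w(0)=w_0$. Then $\max_{t\le R}\|w_t-\bar w(tT/R)\|\to0$ in probability as $R\to\infty$.*

2) *Let $\alpha_t=\alpha_0/\sqrt{t+1}$. Then $\mathbb P(\mathcal E)\ge1-C(\operatorname{dist}(w_0,\Gamma)^4+\alpha_0^3)$, with $C$ independent of $w_0$ and $\alpha_0$. Almost surely on $\mathcal E$, the series*
$$\sum_t\big(\bar w_{t+1}-\bar w_t-\alpha_t^2F(\bar w_t)\big),$$
*whose terms are defined for all large $t$, converges.*

**Corollary 1.** *In part 2 of Theorem 1, almost surely on $\mathcal E$:*

1) *if $F\equiv0$, then $w_t$ converges;*
2) *if $F$ has no zero, then $w_t$ does not converge;*
3) *if $\gamma\equiv0$, then $V(\bar w_t)$ converges and every limit point of $w_t$ is a critical point of $V|_\Gamma$.*

Steps of order $1/\sqrt R$ are the usual choice behind $1/\sqrt R$ rates. With them, the drift moves the model by a distance of order one within the training horizon. For a fixed rule,

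$$\operatorname{tr}(\Theta G)=\sum_ip_i^2\Big(\frac{\sigma_i^2(w)}{q_iK_i}+\frac{1-q_i}{q_i}\|\nabla f_i(w)\|^2\Big),$$

where $\sigma_i^2(w)$ is the variance of one stochastic gradient. Up to normalization, this is the leading constant $B_1$ of [1, Theorem 1]. The server minimizes it over $q$, and the gradient part of the drift acts on it through $w$.

Terms like those in $V$ also arise in second-order expansions of shuffled SGD [10] and of local training [11]. The circulation is the correction to that picture. It consists of Lie brackets of the fields $\nabla h_a$, so it vanishes for the commuting parametrizations of [12].

### B. A dichotomy for sampling rules

Fix the losses $\ell_i$, the weights $p_i$ and the numbers $K_i$. We call a rule *conservative* if $F$ is a gradient field on $\Gamma$ for every model satisfying Assumption 2. Our main result is proved in Appendix B.

**Theorem 2.** *A rule is conservative if and only if*

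$$\Lambda G\,\Theta(G)=\Theta(G)\,G\Lambda\tag{9}$$

*for all $G\succ0$, and then $\gamma\equiv0$ for every model. For a fixed rule, this happens exactly when $\Theta$ is a scalar multiple of $\Lambda$. If (9) fails at $G_0\succ0$, then:*

1) *There is a cubic polynomial model for which $\Gamma$ is a circle, $G\equiv G_0$ on $\Gamma$, and $F$ has no zero.*

2) *Let $n\ge4m+2$, and let $v$ be any smooth vector field on the torus $\mathbb T^m$. There are a model and an $\varepsilon>0$ such that $\Gamma=h^{-1}(y^*)=\mathbb T^m$, $G\equiv G_0$ on $\Gamma$, and $F=\varepsilon v$.*

Any smooth flow on a closed ball of $\mathbb R^m$ can be placed on a torus. Hence limit cycles and the Lorenz attractor occur as soon as (9) fails, however slightly, provided there are enough outputs. Since $G$ is constant in these models, all minimizers have the same Hessian spectrum and the same constants $c_i$. These quantities therefore cannot predict the motion.

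### C. Offline and online probabilities

We now apply the criterion to the rules of Section II. The proof is also in Appendix B.

**Corollary 2.**

1) *In Example 1, a fixed rule is conservative if and only if $\theta_1=\dots=\theta_N$, that is, $q_i\propto p_is_i^2/K_i$.*
2) *In Example 1 with $k_i=1$ and $S\le N-1$, the online rule is never conservative.*
3) *With exact gradients and $n\ge N$, a fixed rule is conservative if and only if $q_i=1$ for every user with $\zeta_i\ne0$.*

Part 3 shows that gradient noise is not needed for the effect. Partial participation of heterogeneous users is enough.

Consider next the optimal offline rule in Example 1, with inactive link constraints, and write $G_{ij}$ for the blocks of $G$. Then $c_i=s_i^2\operatorname{tr}G_{ii}/K_i$, which gives $\theta_i\propto s_i/\sqrt{K_i\operatorname{tr}G_{ii}}$. The $(i,j)$ block of the right side of (7) is $p_ip_j(\theta_j-\theta_i)G_{ij}$. So (9) fails whenever two users with $G_{ij}\ne0$ have different temperatures. In the resulting models of Theorem 2, the probabilities are optimal at every point of $\Gamma$.

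Equalizing the temperatures through $q$ has a price. If the weights and the traces $\operatorname{tr}G_{ii}$ are equal, the choice $q_i\propto s_i^2/K_i$ gives the same value in (4) as uniform sampling, so the whole gain is lost.

The server can instead change the weights, which do not affect $\Gamma$ in Example 1. Any fixed $q$ becomes conservative if $p_i/q_i\propto K_i/s_i^2$. For equal noise levels, this means giving all received model increments the same weight. In that case, the circulation is caused precisely by the division by $q_iK_i$.

## IV. Application to a two-layer network

The models in Theorem 2 are constructed for the purpose. We now consider the network $x\mapsto\frac12\|Ux\|^2$, with $U\in\mathbb R^{\rho\times\nu}$ and $\rho\ge\nu\ge2$. It has one hidden layer with quadratic activation.

Inputs $x_1,\dots,x_M$, with $M\ge\nu(\nu+1)/2$, are divided among the users, each of whom holds at least one. Labels come from a teacher $U_*$. The losses are sums of squares with fresh label noise as in Example 1, and $\theta_i$ is given by (5). We take $h(U)=\frac12U^\top U$ and $\Gamma=\{U:U^\top U=U_*^\top U_*\}$. Appendix C proves the following theorem and the claims after it.

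**Theorem 3.** *Consider any fixed rule and $\alpha_t=\alpha_0/\sqrt{t+1}$. For Lebesgue-almost every $(U_*,x_1,\dots,x_M)$, Assumptions 1 and 2 hold and, almost surely on $\mathcal E$,*
$$U_t\text{ converges}\quad\Longleftrightarrow\quad\theta_1=\dots=\theta_N.$$

For an explicit case, take $\rho=\nu=2$, $U_*=I$, and three users of equal weight holding $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. With $E=e_1e_2^\top-e_2e_1^\top$,

$$F(U)=\frac{\theta_2-\theta_1}{42}\,UE.\tag{10}$$

By epoch $t$, the hidden layer has turned through the angle $\frac{\theta_2-\theta_1}{42}\alpha_0^2\log t+O(1)$.

This rotation can affect predictions. Add a third input coordinate that is zero in the training data, so that its weight vector $u\ne0$ is never updated. If $\theta_1\ne\theta_2$, the prediction at $(1,0,1)$ oscillates forever, with lower and upper limits $\frac12(1\mp\|u\|)^2$, while the training loss converges to its minimum.

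The online rule causes rotation even when the users have the same noise and local work. Let $K_i=k_i=S=1$, let every label noise be $\pm s$, and replace the first input by $\beta e_1$ with $\beta\ne1$ close to $1$. Almost surely on $\mathcal E$, FedAvg then converges under uniform sampling and fails to converge under the online rule.

## V. Conclusion

Unbiased user sampling preserves the minimizers but determines how FedAvg moves among them. We characterized the rules for which this motion is a gradient flow on every model. Every other rule admits perpetual motion, and arbitrary smooth dynamics when there are enough outputs. The motion is slow, since its clock is $\sum_t\alpha_t^2$, and the proofs require smooth models, bounded noise and a compact regular set of minimizers. We have not measured its size in networks such as the one used in [1].

## Appendix A. Analysis of the motion

The constants $c,C>0$ and those in $O(\cdot)$ may depend on the problem and the rule, but not on the epoch or the step size. We write $\mathbb E_t$ for expectation given the history up to $w_t$.

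On $\Gamma$ we have $\nabla^2f=J^\top\Lambda J$, whose range is the normal space. The following known result therefore applies; see [13] and its use in [5], [7].

**Lemma 1.** *Let $f$ be smooth, and let $\Gamma$ be a compact manifold of minimizers on which the rank of $\nabla^2f$ equals the codimension. Then the limit map $\Phi$ of the gradient flow is defined and smooth near $\Gamma$, with values in $\Gamma$.*

Since $\Phi$ is constant along the flow, $D\Phi\,\nabla f=0$. Differentiating gives $D\Phi\,\nabla^2f=0$ on $\Gamma$. Together with $\Phi|_\Gamma=\mathrm{id}$, this shows that $D\Phi=P$ on $\Gamma$.

Put $\phi=f-\min f$ and $\delta(w)=\|w-\Phi(w)\|$. On a small compact neighborhood $\mathcal U'$ of $\Gamma$, the quantities $\phi$, $\|\nabla f\|^2$, $\delta^2$ and $\operatorname{dist}(\cdot,\Gamma)^2$ are within constant factors of each other. Choose $\eta>0$ so that $\mathcal U=\{w\in\mathcal U':\phi(w)<\eta\}$ has positive distance from the complement of $\mathcal U'$.

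The online weights $1/q_i$ are unbounded, so we first check that the update is regular. For vectors $g^1,\dots,g^N$, let $\hat g=\sum_ip_iX^ig^i/q_i$ and $Q(g)=\mathbb E[\hat g\hat g^\top\mid g]$.

**Lemma 2.** *For both kinds of rule, $\|\hat g\|\le C\sum_i\|g^i\|$ and $Q$ is Lipschitz on bounded sets. For every $J$ of full row rank,*

$$\mathbb E\,Q(J^\top z_1,\dots,J^\top z_N)=J^\top\Theta(JJ^\top)J.\tag{11}$$

*Moreover, $\Theta$ is locally Lipschitz on $\{G\succ0\}$, and it is the gradient of $G\mapsto\operatorname{tr}(\Theta(G)G)$.*

*Proof.* By conditional independence,
$$Q(g)=\sum_i\frac{p_i^2}{q_i}g^ig^{i\top}+\sum_{i\ne j}p_ip_jg^ig^{j\top}.$$
Identity (11) follows from the independence of the $z_i$ and $\sum_ip_i\zeta_i=0$. The other claims are immediate for fixed rules.

For the online rule, write $k(\mathcal M)=\sum_{i\in\mathcal M}k_i$ for a set of users $\mathcal M$, and define
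$$\tau=\min_{\mathcal M:\,k(\mathcal M)<S}\frac{\sum_{i\notin\mathcal M}r_i}{S-k(\mathcal M)}.\tag{12}$$
For users with $r_i>0$, set $q_i=\min\{k_i,r_i/\tau\}$. If $\tau=0$, all these users are at their caps and the budget is respected. If $\tau>0$, then
$$\sum_iq_i=\min_{\mathcal M}\Big(k(\mathcal M)+\sum_{i\notin\mathcal M}r_i/\tau\Big)=S,$$
and $q_i$ minimizes $r_i^2/q+\tau^2q$ over $(0,k_i]$. In both cases $q$ solves (4).

The function $\tau$ is Lipschitz in $r$ and at most $\sum_ir_i/S$. Since $r_i/q_i=\max\{r_i/k_i,\tau\}$, the bound on $\hat g$ follows. Also,
$$\frac{p_i^2}{q_i}g^ig^{i\top}=p_i\max\{r_i/k_i,\tau\}\,\frac{g^ig^{i\top}}{\|g^i\|},$$
which is Lipschitz on bounded sets when extended by zero. Taking $J=G^{1/2}$ in (11) shows that $\Theta$ is locally Lipschitz.

Finally, the probabilities computed from one Gram matrix are feasible for any other. Optimality therefore gives
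$$\operatorname{tr}\big(\Theta(G')(G'-G)\big)\le\operatorname{tr}(\Theta(G')G')-\operatorname{tr}(\Theta(G)G)\le\operatorname{tr}\big(\Theta(G)(G'-G)\big).$$
The last claim follows from the continuity of $\Theta$. □

In particular, $V$ has a Lipschitz gradient near $\Gamma$, and $F$ is Lipschitz on $\Gamma$.

### A. Splitting the second-order term

**Lemma 3.** *On $\Gamma$,*
$$\tfrac12\sum_{a,b}\Theta_{ab}\,D^2\Phi[\nabla h_a,\nabla h_b]=-\tfrac14P\nabla\operatorname{tr}(\Theta(G)G)+\gamma.$$

*Proof.* Let $L_a$ denote differentiation along $\nabla h_a$. On $\Gamma$ we have $L_a\Phi=P\nabla h_a=0$, and
$$H_{ab}:=L_aL_b\Phi=D^2\Phi[\nabla h_a,\nabla h_b]+P\nabla^2h_b\nabla h_a.\tag{13}$$
We treat one coordinate of $\Phi$ at a time, so that $H$ is an $n\times n$ matrix. Put $B=\Lambda G$.

The identity $D\Phi\,\nabla f=0$ reads $\sum_a(\partial_a\ell\circ h)\,L_a\Phi=0$. Both factors of each term vanish on $\Gamma$, and there $L_b(\partial_a\ell\circ h)=B_{ab}$. Applying $L_bL_{b'}$ and restricting to $\Gamma$ gives
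$$\sum_a\big(H_{ba}B_{ab'}+H_{b'a}B_{ab}\big)=0.$$
Thus $HB$ is skew-symmetric.

Let $A$ be the unique solution of $BA+AB^\top=\Theta$. It is symmetric, so $\operatorname{tr}(HBA)=0$. Substitution shows that $BA-AB^\top$ solves (7), hence $\Omega=2BA-\Theta$. Consequently,
$$\sum_{a,b}\Theta_{ab}H_{ab}=\operatorname{tr}(H\Theta)=-\operatorname{tr}(H\Omega)=\sum_{a<b}\Omega_{ab}(H_{ab}-H_{ba}).$$
By (13), the right side is $2\gamma$. By Lemma 2,
$$\nabla\operatorname{tr}(\Theta(G)G)=\sum_{a,b}\Theta_{ab}\nabla G_{ab}=2\sum_{a,b}\Theta_{ab}\nabla^2h_b\nabla h_a.$$
Multiplying (13) by $\Theta_{ab}/2$ and summing proves the claim. □

### B. Expanding one epoch

Write $\phi_t=\phi(w_t)$, $\delta_t=\delta(w_t)$ and $\epsilon_t=\bar w_{t+1}-\bar w_t-\alpha_t^2F(\bar w_t)$.

**Lemma 4.** *If $w_t\in\mathcal U$ and $\alpha=\alpha_t$ is sufficiently small, then $w_{t+1}\in\mathcal U'$ and*

$$\|\mathbb E_t\epsilon_t\|+\mathbb E_t\|\epsilon_t\|^2\le C(\alpha^2\delta_t+\alpha^3),\tag{14}$$

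$$\mathbb E_t\phi_{t+1}\le(1-c\alpha)\phi_t+C\alpha^2,\qquad\mathbb E_t\phi_{t+1}^2\le\phi_t^2+C\alpha^3.\tag{15}$$

*Proof.* Let $\Delta=w_{t+1}-w_t$. All local iterates lie within $O(\alpha)$ of $w_t$, and $\|\Delta\|\le C\alpha$ by Lemma 2. Hence $w_{t+1}\in\mathcal U'$.

Since $\mathbb E_t(w^i_{t,j}-w_t)=-j\alpha\nabla f_i(w_t)+O(\alpha^2)$, Taylor's formula gives
$$\mathbb E_tg^i_t=\nabla f_i-\tfrac{\alpha(K_i-1)}2\nabla^2f_i\nabla f_i+O(\alpha^2),$$
with derivatives evaluated at $w_t$. The aggregation is unbiased, so
$$\mathbb E_t\Delta=-\alpha\nabla f+\tfrac{\alpha^2}4\nabla\sum_ip_i(K_i-1)\|\nabla f_i\|^2+O(\alpha^3).\tag{16}$$
Form the $z_i$ from the samples of this epoch. Then $g_t^i=J(\bar w_t)^\top z_i+O(\delta_t+\alpha)$ for every outcome. Lemma 2 yields
$$\mathbb E_t\Delta\Delta^\top=\alpha^2(J^\top\Theta J)(\bar w_t)+O(\alpha^2\delta_t+\alpha^3).\tag{17}$$

Now expand
$$\bar w_{t+1}-\bar w_t=D\Phi(w_t)\Delta+\tfrac12D^2\Phi(w_t)[\Delta,\Delta]+O(\alpha^3).$$
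The first term of (16) is annihilated by $D\Phi(w_t)$. In the remaining terms, replacing $w_t$ by $\bar w_t$ costs $O(\alpha^2\delta_t)$. Then (16), (17) and Lemma 3 give the bound on $\mathbb E_t\epsilon_t$. Since $PJ^\top=0$, equation (17) also gives $\mathbb E_t\|D\Phi(w_t)\Delta\|^2=O(\alpha^2\delta_t+\alpha^3)$. As $\epsilon_t=D\Phi(w_t)\Delta+O(\alpha^2)$, this proves (14).

Next, $\phi_{t+1}-\phi_t=\langle\nabla f(w_t),\Delta\rangle+O(\alpha^2)$. With (16) and $\|\nabla f\|^2\ge c\phi$, this gives the first part of (15). It also gives $|\phi_{t+1}-\phi_t|\le C(\alpha\sqrt{\phi_t}+\alpha^2)$, so
$$\mathbb E_t\phi_{t+1}^2\le\phi_t^2-2c\alpha\phi_t^2+C\alpha^2\phi_t+C\alpha^4.$$
Maximizing the two middle terms over $\phi_t$ proves the second part. □

### C. Bounding the accumulated errors

**Lemma 5.** *Let $w_0\in\mathcal U$, and let $t_*$ be the first exit time from $\mathcal U$. Suppose that the steps are nonincreasing and sufficiently small, and that $\kappa:=\sqrt{\alpha_0}\,\phi_0+\sum_t\alpha_t^{5/2}$ is finite. Then, for $0<\lambda\le\eta$,*

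$$\mathbb P\Big(\sup_{t\le t_*}\phi_t\ge\lambda\Big)\le\frac{\phi_0^2+C\sum_t\alpha_t^3}{\lambda^2},\qquad\mathbb E\sup_t\Big\|\sum_{s<t\wedge t_*}\epsilon_s\Big\|\le C(\kappa+\sqrt\kappa).\tag{18}$$

*Almost surely, $\sum_{t<t_*}\|\epsilon_t\|^2<\infty$. For every bounded adapted sequence of vectors $\chi_t$, the series $\sum_{t<t_*}\langle\chi_t,\epsilon_t\rangle$ converges almost surely. If $\sum_t\alpha_t^2=\infty$, then $\phi_t\to0$ almost surely on $\{t_*=\infty\}$.*

*Proof.* By (15), the process $\phi_{t\wedge t_*}^2+C\sum_{s\ge t}\alpha_s^3$ is a nonnegative supermartingale. This gives the first bound and the convergence of $\phi_{t\wedge t_*}$.

Let $m_t=\mathbb E[\phi_t1_{t<t_*}]$. By (15) and the monotonicity of the steps,
$$c\alpha_t^{3/2}m_t\le\sqrt{\alpha_t}\,m_t-\sqrt{\alpha_{t+1}}\,m_{t+1}+C\alpha_t^{5/2}.$$
Summing gives $\mathbb E\sum_{t<t_*}\alpha_t^{3/2}\phi_t\le C\kappa$. If $\sum_t\alpha_t^2=\infty$, the limit of $\phi_t$ on $\{t_*=\infty\}$ must therefore be zero.

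Since $\alpha^2\delta\le\alpha^{5/2}+\alpha^{3/2}\delta^2$, the right sides of (14), summed over $t<t_*$, have expectation at most $C\kappa$. So the conditional means of the stopped errors are absolutely summable, and their centered parts form a martingale with second moment at most $C\kappa$. The same holds after taking inner products with $\chi_t$. Doob's inequality and the martingale convergence theorem give the remaining claims. □

### D. Completing the proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $t_*<\infty$, then $\phi_{t_*}\ge\eta$, because $w_{t_*}\in\mathcal U'\setminus\mathcal U$.

For part 1, put $\alpha=\sqrt{T/R}$ and set the steps to zero after $R$ epochs. Then $\phi_0=0$, $\sum_t\alpha_t^3=T\alpha$ and $\kappa=T\sqrt\alpha$. By (18), the exit probability tends to zero, and both $\max_t\delta_t$ and $\max_t\|\sum_{s<t}\epsilon_s\|$ tend to zero in probability. Before exit,
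$$\bar w_t=w_0+\alpha^2\sum_{s<t}F(\bar w_s)+\sum_{s<t}\epsilon_s.$$
The values $\bar w(t\alpha^2)$ satisfy the same relation with $O(\alpha^2)$ in place of the last sum. The discrete Gronwall inequality finishes this part.

For part 2, $\sum_t\alpha_t^3\le C\alpha_0^3$, $\sum_t\alpha_t^{5/2}<\infty$ and $\sum_t\alpha_t^2=\infty$. Lemma 5 with $\lambda=\eta$ gives the probability bound when $w_0\in\mathcal U$ and $\alpha_0$ is small. Otherwise the bound is trivial for large $C$. On $\mathcal E$, the iterates remain in $\mathcal U$ from some epoch on. Applying Lemma 5 conditionally from each sufficiently large deterministic epoch proves that $\sum_t\epsilon_t$ converges almost surely on $\mathcal E$. □

*Proof of Corollary 1.* On $\mathcal E$ we have $w_t-\bar w_t\to0$, so part 1 is immediate. If $w_t\to w_\infty$, then $\sum_t\alpha_t^2F(\bar w_t)$ converges. Since $\sum_t\alpha_t^2=\infty$, this forces $F(w_\infty)=0$, which proves part 2.

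If $\gamma\equiv0$, then $\langle\nabla V,F\rangle=-4\|F\|^2$, and
$$V(\bar w_{t+1})-V(\bar w_t)=-4\alpha_t^2\|F(\bar w_t)\|^2+\langle\nabla V(\bar w_t),\epsilon_t\rangle+O(\|\epsilon_t\|^2+\alpha_t^4).\tag{19}$$
The last two terms have convergent sums by Lemma 5, and $V$ is bounded on $\Gamma$. Hence $\sum_t\alpha_t^2\|F(\bar w_t)\|^2<\infty$ and $V(\bar w_t)$ converges.

Suppose that $\|F(\bar w_t)\|\ge2\lambda>0$ for arbitrarily large $t$. The field $F$ is bounded and Lipschitz, and the tails of $\sum_t\epsilon_t$ vanish. So after each large such $t$, we have $\|F(\bar w_s)\|\ge\lambda$ over a stretch with $\sum_s\alpha_s^2\ge c\lambda$. This contradicts the summability just shown. Thus $F(\bar w_t)\to0$, which proves part 3. □

## Appendix B. Conservative rules and prescribed dynamics

The construction rotates the normal frame of $\Gamma$ while keeping $G$ fixed. The idea of obtaining arbitrary forms from a moving frame is that of universal connections [14].

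We use Darboux's theorem [15, Ch. II, §3] in the following form. If a smooth one-form $\omega$ satisfies $(d\omega)^{r+1}=0$ and $\omega\wedge(d\omega)^r\ne0$ everywhere, then every point is the center of a chart, with coordinates including $\mu_0,\mu_1,\dots,\mu_r,\mu_1',\dots,\mu_r'$, in which
$$\omega=d\mu_0+\sum_{j=1}^r\mu_j\,d\mu_j'.\tag{20}$$

**Lemma 6.** *Let $W\ne0$ be a skew-symmetric $n\times n$ matrix. Near the identity of $SO(n)$, the form $\omega=\operatorname{tr}(W\,dO\,O^\top)$ has a representation (20) with $2r\ge n-2$.*

*Proof.* The form is right-invariant. On skew-symmetric matrices $Y,Y'$ we have $\omega(Y)=\operatorname{tr}(WY)$ and, up to sign, $d\omega(Y,Y')=\operatorname{tr}([W,Y]Y')$. So $d\omega$ has constant rank $2r$, equal to the rank of $Y\mapsto[W,Y]$. Its kernel contains $W$, and $\omega(W)=-\|W\|_F^2\ne0$. Hence $\omega\wedge(d\omega)^r\ne0$, and Darboux's theorem applies.

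Choose $e$ with $We\ne0$. For $x$ orthogonal to $e$ and $We$, let $Y_x=ex^\top-xe^\top$. Direct multiplication gives $(We)^\top[W,Y_x]\,x=\|We\|^2\|x\|^2$. Thus $x\mapsto[W,Y_x]$ is injective on a space of dimension $n-2$. □

*Proof of Theorem 2.* By (7), condition (9) at $G$ is equivalent to $\Omega=0$. If it holds for all $G$, then $F=-\frac14P\nabla V$ for every model. The converse follows from part 1, since a gradient field on a compact manifold has a zero.

For a fixed rule, (9) says that $\Lambda^{-1/2}\Theta\Lambda^{-1/2}$ commutes with $\Lambda^{1/2}G\Lambda^{1/2}$. This holds for all $G\succ0$ exactly when the first matrix is scalar.

Suppose now that (9) fails at $G_0$, and let $\Omega\ne0$ be the corresponding solution of (7). Let $d=n+m$, with $m=1$ in part 1. Denoting the coordinates of $w$ by superscripts, define $u:\mathbb R^d\to\mathbb R^n$ by
$$u_a(w)=\tfrac12\big((w^{2a-1})^2+(w^{2a})^2-1\big)\quad(a\le m),\qquad u_a(w)=w^{m+a}\quad(a>m).$$
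Then $\Gamma=u^{-1}(0)$ is the torus $\mathbb T^m$, and $Du\,Du^\top=I$ on $\Gamma$. For a tangent vector $e$, each $\partial_e\nabla u_a$ is tangent, so $(\partial_eDu)Du^\top=0$.

Let $O(w)$ be a smooth matrix function with values in $SO(n)$ on $\Gamma$, and set
$$h(w)=y^*+G_0^{1/2}O(w)u(w).$$
As $O$ is invertible near $\Gamma$, the set $\Gamma$ is relatively open in $h^{-1}(y^*)$. On $\Gamma$ we have $J=G_0^{1/2}O\,Du$, so $G=G_0$ and Assumption 2 holds. Moreover, $\|\nabla f_i\|^2=\zeta_i^\top G_0\zeta_i$. Thus $V$ is constant on $\Gamma$, and $F=\gamma$. For tangent $e$, definition (8) gives
$$\langle F,e\rangle=\tfrac12\sum_{a,b}\Omega_{ab}\langle\nabla h_a,\partial_e\nabla h_b\rangle=\tfrac12\operatorname{tr}\big(\Omega\,(\partial_eJ)J^\top\big)=\operatorname{tr}\big(W(\partial_eO)O^\top\big),\tag{21}$$
where $W=\frac12G_0^{1/2}\Omega G_0^{1/2}$ is skew-symmetric and nonzero.

*Part 1.* Choose $a<b$ with $W_{ab}\ne0$. Let $O(w)$ act as $\begin{pmatrix}w^1&-w^2\\w^2&w^1\end{pmatrix}$ on coordinates $a,b$ and as the identity on the others. Then $h$ is cubic, and (21) gives $\|F\|=2|W_{ab}|$ on the whole circle.

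*Part 2.* Lemma 6 provides a chart with $r\ge2m$. Let $v^1,\dots,v^{2m}$ be the Euclidean components of $v$. Extend these functions, and the functions $w^1,\dots,w^{2m}$, from $\Gamma$ to bounded smooth functions $\tilde v^j,\tilde w^j$ on $\mathbb R^d$. For small $\varepsilon>0$, let $O(w)$ be the point of the chart with
$$\mu_j=\sqrt\varepsilon\,\tilde v^j(w),\qquad\mu_j'=\sqrt\varepsilon\,\tilde w^j(w)\qquad(1\le j\le2m),$$
and all other coordinates zero. By (20) and (21), $\langle F,e\rangle=\varepsilon\langle v,e\rangle$ for every tangent $e$, so $F=\varepsilon v$. Since $O(w)$ is orthogonal everywhere, $h^{-1}(y^*)=\Gamma$. □

*Proof of Corollary 2.* In part 1, $\Lambda$ and $\Theta$ are block diagonal with blocks $p_iI$ and $p_i\theta_iI$, so Theorem 2 gives the claim.

For part 2, $\Theta(G)$ is block diagonal and depends only on the diagonal blocks of $G$. Take $G$ diagonal, with first block $\beta^2I$ and all other blocks $I$. Every set $\mathcal M$ in (12) omits at least two users, so
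$$\frac1S\min_{j\ne1}r_j\le\tau\le\frac1S\sum_jr_j.$$
Recall that $1/q_i=\max\{1,\tau/r_i\}$. As $\beta\to0$, the quantity $\mathbb E[\|z_2\|^2/q_2]$ stays bounded, while
$$\mathbb E\frac{\|z_1\|^2}{q_1}\ge\frac{\mathbb E\|z_1\|\;\mathbb E\min_{j\ne1}p_j\|z_j\|}{Sp_1\beta}\to\infty.$$
So for small $\beta$ there are $a\in I_1$ and $b\in I_2$ with $p_1\Theta_{bb}\ne p_2\Theta_{aa}$. Add $\lambda(e_ae_b^\top+e_be_a^\top)$ to $G$, with $\lambda>0$ small enough to keep $G\succ0$. This leaves $\Theta$ unchanged. The $(a,b)$ entry of $\Lambda G\Theta-\Theta G\Lambda$ becomes $\lambda(p_1\Theta_{bb}-p_2\Theta_{aa})\ne0$, so (9) fails.

In part 3, $\Theta=\sum_ip_i^2(1/q_i-1)\zeta_i\zeta_i^\top$ has rank at most $N-1<n$. It is therefore a multiple of $\Lambda$ exactly when it is zero. □

## Appendix C. The quadratic network

*Proof of Theorem 3.* Put $A_a=x_ax_a^\top$. Call $(U_*,x_1,\dots,x_M)$ *admissible* if $U_*$ has rank $\nu$ and the $A_a$ span the symmetric matrices. This excludes a proper algebraic set. For admissible data, $\Lambda\succ0$ and $\Gamma$ is compact. Also $J^\top Y=UY$ for symmetric $Y$, so $G\succ0$ on $\Gamma$. Thus Assumptions 1 and 2 hold.

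The maps $U\mapsto OU$, with $O$ orthogonal, are isometries that preserve $h$ and act transitively on $\Gamma$. Hence $V$ is constant on $\Gamma$, $F=\gamma$, and $\|F\|$ is constant on $\Gamma$.

Multiply each input of user $i$ by $p_i^{1/4}$, which preserves null sets, and let $\vartheta_a$ be the temperature of the owner of input $a$. In terms of the rescaled inputs,
$$\Lambda=\sum_aA_a\otimes A_a,\qquad\Theta=\sum_a\vartheta_a\,A_a\otimes A_a.$$
If all temperatures agree, then $\Omega=0$ and $F\equiv0$. Corollary 1 gives convergence.

Otherwise, number the inputs so that $\vartheta_1\ne\vartheta_2$. By Corollary 1, it suffices to show that $\gamma(U_*)\ne0$ for almost all data. By (7), (8) and $P=I-J^\top G^{-1}J$, the vector $\gamma(U_*)$ is linear in $\vartheta$ and rational in the data, without poles on the admissible set. If it vanished on a set of positive measure, it would vanish for all admissible data. Exchanging $x_1$ and $x_2$ has the same effect as exchanging $\vartheta_1$ and $\vartheta_2$. By subtraction, the expression for $\gamma(U_*)$ would then vanish for all admissible data at the formal value $\vartheta=(1,-1,0,\dots,0)$. We show that it does not.

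Take $U_*^\top U_*=I$, $x_1=e_1$, $x_2=e_2$ and $x_3=(e_1+e_2)/\sqrt2$. With $n=\nu(\nu+1)/2$, take $x_a=\varepsilon x_a'$ for $4\le a\le n$, where the fixed vectors $x'_a$ make $A_1,\dots,A_n$ a basis. Set any remaining inputs to zero.

The expression for $\gamma$ is invariant under linear changes of the output coordinates, so we may use $h_a=\frac12\|Ux_a\|^2$, $a\le n$. Then
$$\Lambda=I,\qquad\Theta=\operatorname{diag}(1,-1,0,\dots,0),\qquad G_{ab}=\langle x_a,x_b\rangle^2.$$
The bracket in (8) is $U[A_a,A_b]$, which is tangent to $\Gamma$ because $[A_a,A_b]$ is skew-symmetric.

In an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_a$, equation (7) reads $\Omega_{ab}=\frac{\lambda_a-\lambda_b}{\lambda_a+\lambda_b}\Theta_{ab}$. Thus $\|\Omega\|_F\le\|\Theta\|_F$. As $\varepsilon\to0$, all brackets and entries of $G$ involving an index above $3$ tend to zero. The leading $3\times3$ block of $\Omega$ therefore tends to the solution of (7) for
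$$G=\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix},\qquad\Theta=\operatorname{diag}(1,-1,0).$$
Substitution verifies that this solution is $\Omega_{12}=1/7$, $\Omega_{13}=-2/7$, $\Omega_{23}=2/7$. Since $[A_1,A_2]=0$ and $[A_1,A_3]=-[A_2,A_3]=E/2$, we obtain
$$\gamma(U_*)\to-\tfrac17U_*E\ne0.\tag{22}$$
So $\gamma(U_*)\ne0$ for small $\varepsilon$, as required. □

### A. The three-user example

Here $\Lambda=I/3$ and $\Theta=\operatorname{diag}(\theta_1,\theta_2,\theta_3)/3$, and the scalar factor in $\Lambda$ cancels from (7). Write
$$\Theta=\tfrac{\theta_1-\theta_2}6\operatorname{diag}(1,-1,0)+\Theta',$$
where $\Theta'$ is invariant under exchanging the first two indices. By uniqueness in (7), the solution for $\Theta'$ has $\Omega_{13}=\Omega_{23}$, so it contributes nothing to $\gamma$. Formula (10) now follows from the computation in (22), which is exact when $\nu=2$.

The set $\Gamma$ consists of two circles. Expand the increment of the angle along them as in (19). It equals $\alpha_t^2(\theta_2-\theta_1)/42$ plus terms whose sum converges by Lemma 5. This gives the stated logarithmic growth. If $\theta_1\ne\theta_2$, the angle diverges while its increments vanish, so every unit vector is a limit point of $U_te_1$. The claim about the prediction $\frac12\|U_te_1+u\|^2$ follows.

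Finally, take $x_1=\beta e_1$, noise $\pm s$ and $K_i=k_i=S=1$. Uniform sampling has equal temperatures, so $F\equiv0$. For the online rule, $\|J^\top z_i\|=s\|x_i\|^2$ on $\Gamma$. Hence $\Theta$ equals that of the fixed rule $q\propto(\beta^2,1,1)$, for which $\theta_1\ne\theta_2=\theta_3$.

By linearity, $F=(\theta_1-\theta_2)F_\beta$, where $F_\beta$ is the circulation for temperatures $(1,0,0)$. It is continuous in $\beta$, and $F_1(U)=-UE/42$ by (10). So $F$ has no zero for $\beta\ne1$ close to $1$, and Corollary 1 gives both conclusions. □
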